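\documentclass[10pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algpseudocode,float}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{alg}
\floatname{algorithm}{Figure}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand*\Formula{\textnormal{\textsc{Formula}}}

\title{The time and memory complexity of\\ hierarchical, agglomerative clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
This paper determines the time that hierarchical, agglomerative clustering takes when memory is limited. The setting is: (1) the dissimilarities between $N$ points can be read but not overwritten, (2) the distance update formula is supplied as a subroutine, (3) there are $S$ words of working memory, where $N\le S\le N^2$. We prove that the optimal randomized run-time is
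\[
 \Theta\left(\frac{N^4}{S}\cdot\frac{\log(2S/N)}{\log N}\right).
\]
Thus quadratic time requires quadratic memory, and the optimal time in linear memory is $\Theta(N^3/\log N)$. The algorithms work for every update formula. The lower bound needs no unproved hypothesis, and it holds already for formulas which the nearest-neighbor-chain algorithm handles correctly. We also prove that single linkage is the only one of the seven standard schemes which can be computed in quadratic time and linear memory by reading the input in a fixed order.
\end{abstract}

\section{Introduction}

Agglomerative clustering joins the two closest clusters of a data set, $N-1$ times over. After each step, a \emph{distance update formula} gives the dissimilarities between the joined cluster and all others. With enough memory, the run-time of this procedure is well understood. The nearest-neighbor-chain (NN-chain) algorithm of Murtagh (1985) takes $O(N^2)$ time for formulas which are reducible and order-independent. The second condition and the correctness proof are due to Müllner (2011). Eppstein (2000) obtained $O(N^2)$ time for every formula, and the closest-pair structure of Chan (2020) achieves this with only $O(N)$ memory besides the array of dissimilarities.

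All these algorithms overwrite that array. Often the input must be preserved, or it is not an array at all but a function which compares two objects on demand. The algorithms then need what Müllner calls a \emph{working copy}, of $\Theta(N^2)$ words. In his experiments it is memory, and not time, which limits the size of the data sets. Single linkage is an exception: Sibson (1973) and Rohlf (1973) compute it in $O(N^2)$ time and $O(N)$ memory without writing to the input. Defays (1977) proposed an analogue for complete linkage, but it does not compute the complete linkage dendrogram (Müllner, 2011, \S\,5).

This leaves the question whether a general clustering algorithm can do without the working copy, and at what cost in time. Put
\[
 T(N,S)=\frac{N^4}{S}\cdot\frac{\log(2S/N)}{\log N},\qquad N\le S\le N^2 .
\]
Our results are the following.
\begin{itemize}
\item For every update formula, the exact dendrogram can be computed from read-only input in $O(S)$ words and $O(T(N,S))$ time. The algorithm is deterministic for $S\ge N^{1.01}$. For smaller $S$ it is randomized, and it gains a logarithmic factor by forecasting the next merging steps of each large cluster (Theorems \ref{thm:bundle} and \ref{thm:forecast}).

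\item Every algorithm which takes the formula as a subroutine and has $S$ words of memory needs $\Omega(T(N,S))$ time (Theorem \ref{thm:lower}). The algorithm may be randomized, read the input in any adaptive order and encode its memory in any way. The hard formulas are reducible and order-independent. Hence, among algorithms of its generality, NN-chain is optimal in time, and no algorithm with the same run-time uses asymptotically less memory.

\item For complete, average, weighted, Ward, centroid and median linkage, an algorithm which makes $O(N^2)$ reads in a fixed order needs $\Omega(N^2)$ bits of memory (Theorem \ref{thm:fixed}). Sibson's and Defays's algorithms read in a fixed order, so the latter cannot be repaired within this class.
\end{itemize}
The two lower bounds have different scopes. The first restricts how the formula is accessed, and the second restricts how the input is accessed. We prove no lower bound for an algorithm which is tailored to one known formula and also reads adaptively.

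Section \ref{sec:defs} fixes the definitions and the machine model. Section \ref{sec:alg} presents the algorithms, and Section \ref{sec:lower} proves that they are optimal. Section \ref{sec:fixed} treats the standard schemes. Section \ref{sec:alt} discusses related algorithms and the sources of our techniques, and Section \ref{sec:concl} concludes.

\section{Definitions and the machine model}\label{sec:defs}

\subsection{The primitive clustering algorithm}

The input is a symmetric array $d$ of nonnegative dissimilarities between the points $0,\ldots,N-1$. A \emph{node} is a set of points, and initially the current nodes are the singletons. The \emph{primitive algorithm} repeats the following step until one node is left. It chooses two current nodes $I,J$ with minimal $d(I,J)$, outputs their labels and the \emph{height} $d(I,J)$, and replaces them by $I\cup J$. For every other current node $K$ it sets
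\begin{equation}\label{eq:update}
 d(I\cup J,K)=\Formula\bigl(d(I,K),d(J,K),d(I,J),|I|,|J|,|K|\bigr).
\end{equation}
Here $I$ is the node with the smaller least element. The output is a \emph{stepwise dendrogram}. As in Müllner (2011), the output for any resolution of ties is valid.

Our algorithms order pairs of nodes first by dissimilarity and then by the least elements of the two nodes. In Section \ref{sec:alg}, ``closest'' refers to this order, and the \emph{true run} is the resulting run of the primitive algorithm. The \emph{row} of a current node is the list of its dissimilarities to all other current nodes.

A formula is \emph{reducible} if $d(I\cup J,K)\ge\min\{d(I,K),d(J,K)\}$ whenever $d(I,J)$ is at most this minimum. It is \emph{order-independent} if $d(I\cup J,K\cup K')$ does not depend on which of the two unions is formed first. These are the hypotheses of Müllner's theorem on the NN-chain algorithm.

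\subsection{Time and memory}

Logarithms are binary, and $N$ is assumed to be large. A word has $\Theta(\log N)$ bits, say at most $C_0\log N$ for a constant $C_0\ge1$. Every dissimilarity occupies $O(1)$ words. The input is read-only, the output is write-only, and neither counts as memory. An \emph{access} is a read of one input entry or one call to \Formula. Our algorithms run on a random access machine on which an access takes constant time.

For the lower bounds we count only accesses and allow all other computation for free. The content of the $S$ words determines the next access, including the arguments of a call, which may be arbitrary. The new content and any output are arbitrary functions of the old content, the result of the access, the number of accesses so far and fresh random bits.

\section{Algorithms}\label{sec:alg}

Both algorithms store the part of the dendrogram which has been found so far. For each node they record its children, size, height, least element and time of formation. This takes $O(N)$ words, and it allows any dissimilarity to be recovered.

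\begin{lemma}\label{lem:recompute}
If two nodes $A,B$ are current at some common time, then $d(A,B)$ can be computed in $O(|A||B|)$ time and $O(N)$ words. Its value depends only on the input and on the ordered sequence of merging steps inside $A$ and $B$. In particular, the row of $A$ can be computed in $O(|A|N)$ time.
\end{lemma}

\begin{proof}
If both nodes are singletons, read the input. Otherwise let $A=I\cup J$ be the one which was formed later. Then $B$ was current when $A$ was formed, so \eqref{eq:update} applies with $K=B$. The height $d(I,J)$ is stored, and we recurse on $(I,B)$ and $(J,B)$. The recursion tree has $|A||B|$ leaves and depth less than $N$. The heights which it uses belong to steps inside $A$ or $B$, so the second claim follows by induction.
\end{proof}

\subsection{The bundle algorithm}

\begin{theorem}\label{thm:bundle}
Let $N\le S\le N^2$. For every update formula, the true run can be computed deterministically in $O(N^4/S)$ time and $O(S)$ words.
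\end{theorem}

The algorithm stores the rows of all nodes above a size threshold $b$ and packs the other nodes into bundles. We state the two parts separately since both are used again below. Let $1\le b\le N$.

\begin{lemma}\label{lem:rows}
The rows of all current nodes of size greater than $b$ can be maintained in $O(N^2/b)$ words and $O(N^2)$ total time.
\end{lemma}

\begin{proof}
There are at most $N/b$ such nodes. We index rows by least elements. When $I$ and $J$ are joined, every other stored row is updated by one call to \Formula. If $|I\cup J|>b$, we combine the rows of $I$ and $J$ in $O(N)$ time, after recomputing those which are not stored. A node whose row is recomputed has size at most $b$, and its parent has size greater than $b$. Such nodes are pairwise disjoint, so their rows cost $O(N^2)$ in total by Lemma \ref{lem:recompute}.
\end{proof}

\begin{lemma}\label{lem:bundles}
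Consider a family of current nodes, and suppose that the rows of all members of size greater than $b$ are stored. The closest pair in the family can be maintained in $O(Nb)$ time per insertion or deletion, with $O(N+(N/b)^2)$ additional words.
\end{lemma}

\begin{proof}
We use $2\lceil N/b\rceil$ \emph{bundles}, which are initially empty. Half of them hold at most one member each, of size greater than $b$. The others hold members of size at most $b$, with at most $2b$ points per bundle. A new member always fits. For the second kind, this is because some bundle holds at most $b$ points.

Define the distance between two bundles as the closest pair in their union, or $\infty$ if there is none. It can be evaluated in $O(b^2)$ time from Lemma \ref{lem:recompute} and the stored rows. Eppstein (2000, Theorem 2) maintains the closest pair among $n$ objects, for any distance function with totally ordered values, in $O(n^2)$ space and with $O(n)$ time and distance evaluations per update. Apply this to the bundles. An update of the family changes one bundle and costs $O(N/b)\cdot O(b^2)$.
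\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bundle}]
Apply both lemmas to all current nodes, with $b=N^2/S$. In each step, delete the two closest nodes from the family, update the stored rows, and insert the union. There are $O(N)$ updates, so the time is $O(N^2b)$. The memory is $O(S)$ since $(N/b)^2=S^2/N^2\le S$.
\end{proof}

\subsection{The forecast algorithm}

In linear memory, Theorem \ref{thm:bundle} gives cubic time, since the row of a very large node may be needed in every step. The next algorithm computes such a row less often. Whenever it has the row, it works out which small nodes the large node could absorb in its next few steps. This depends on which small nodes are taken by other nodes in the meantime, and we cover the possibilities by random sampling.

\begin{theorem}\label{thm:forecast}
Let $N\le S\le N^2$. For every update formula, a randomized algorithm with $O(S)$ words computes the true run in $O(T(N,S))$ time, with error probability at most $1/N$.
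\end{theorem}

For $S\ge N^{1.01}$ this is Theorem \ref{thm:bundle}. Otherwise, let $k$ be the least power of two with $k\ge 2S/N$, and put
\[
 j=\left\lfloor\frac{\log N}{10\log(16k)}\right\rfloor,\qquad L=kj .
\]
Then $j\ge1$, $L\le N^{0.02}$ and $N^3/L=\Theta(T(N,S))$. A node is \emph{small} if its size is at most $N^{1/2}$, and \emph{large} if its size exceeds $N^{0.9}$. The algorithm maintains:
\begin{enumerate}
\item[(a)] the structure of Lemma \ref{lem:bundles} for all nodes which are not large, with $b=N^{0.9}$;
\item[(b)] the same structure for all small nodes, with $b=N^{1/2}$;
\item[(c)] a table of the dissimilarities among the at most $N^{1/2}$ nodes which are not small;
\item[(d)] the rows of all nodes of size greater than $N/k$;
\item[(e)] for each large node $A$, a list $W(A)$ of small nodes, its \emph{forecast}, and the time when the forecast was made.
\end{enumerate}

\begin{algorithm}
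\caption{The forecast algorithm.}\label{fig:forecast}
\begin{algorithmic}[1]
\Procedure{Forecast\_linkage}{$N,d$}
\For{$s\gets1,\ldots,N-1$}
 \State Take the closest pairs in (a) and (c) as candidates.
 \For{each large node $A$}
  \State Add the candidates $(A,Y)$ for all current small nodes $Y$
  \Statex\hspace{6em} which lie in $W(A)$ or were formed in the last $L$ steps.
 \EndFor
 \State Output the closest candidate, join it into a node $A$, and update (a)--(d).
 \If{one child of $A$ is large and the other is small}
  \State $A$ inherits the forecast of its large child, with its time.
  \State If at least $j$ steps since that time lie inside $A$, call \Call{Forecast}{$A$}.\label{l:own}
 \ElsIf{$A$ is large}
  \State \Call{Forecast}{$A$}\label{l:new}
 \EndIf
 \State If $L$ divides $s$, call \textsc{Forecast} for every large node.\label{l:all}
\EndFor
\EndProcedure
\Statex
\Procedure{Forecast}{$A$}
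\State $W(A)\gets\emptyset$. Obtain the row of $A$ from (d), or else recompute it.\label{l:row}
\State Delete the closest pair from (b) $2L$ times, or until no pair is left.\label{l:match}
\State Let $\mathcal K$ be the set of deleted nodes, and insert them into (b) again.
\For{$\lceil2N^{0.1}\ln N\rceil$ trials}
 \State Put each small node into a set $\mathcal Z$ independently with probability $1/k$.
 \State Simulate up to $j$ steps of the primitive algorithm on $\mathcal Z\cup\{A\}$,
 \Statex\hspace{4.5em} ignoring the pairs which consist of two members of $\mathcal Z\setminus\mathcal K$.
 \State Add to $W(A)$ every member of $\mathcal Z$ which was merged in the simulation.
\EndFor
\EndProcedure
\end{algorithmic}
\end{algorithm}

The algorithm is given in Figure \ref{fig:forecast}. Theorem \ref{thm:forecast} follows from the next two propositions.

\begin{proposition}
With probability at least $1-1/N$, the closest pair is a candidate in every step.
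\end{proposition}

\begin{proof}
Up to its first error, the algorithm follows the true run. The times and arguments of the calls to \textsc{Forecast} along the true run are not random. It therefore suffices to show that each step of the true run is missed with probability at most $N^{-2}$.

By (a) and (c), a step can be missed only if it joins a large node $A$ with a small node $Y$. The forecast $W(A)$ was made for a node $A_0\subseteq A$, and at most $L-1$ steps have been performed since. Call the small nodes which were current at that time \emph{originals}. We may assume that $Y$ is an original, since otherwise it is a candidate.

The set $A\cup Y$ consists of $A_0$ and a set $\mathcal Y$ of originals. By line \ref{l:own}, it is assembled from these in at most $j$ steps, the present one included. Call these the \emph{relevant} steps. In particular $|\mathcal Y|\le j$. Every other step since the forecast is disjoint from $A\cup Y$. Let $\mathcal D$ be the set of originals which were merged in the other steps, so that $|\mathcal D|\le2L$. A single trial satisfies $\mathcal Y\subseteq\mathcal Z$ and $\mathcal D\cap\mathcal Z=\emptyset$ with probability at least
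\[
 k^{-j}(1-1/k)^{2kj}\ge(16k)^{-j}\ge N^{-0.1}.
\]
Hence some trial does so with probability at least $1-N^{-2}$.

We claim that such a trial begins with the relevant steps, in their true order. Suppose that it has reproduced some of them, and consider the true run just before the next one. Every node of the simulation is current in the true run at this moment. For nodes inside $A\cup Y$ this holds by induction, and for the others since $\mathcal Z$ avoids $\mathcal D$. The dissimilarities agree by Lemma \ref{lem:recompute}. The next relevant pair is present in the simulation and is the closest of all current pairs. It is therefore chosen, unless it is ignored.

Suppose that it consists of two originals outside $\mathcal K$. Then line \ref{l:match} deleted $2L$ disjoint pairs, and each of them is closer than this pair. Fewer than $2L$ originals have been merged in the true run, so one of the deleted pairs is still current. This is a contradiction, and the claim follows. The last relevant step merges $Y$, so $Y\in W(A)$.
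\end{proof}

\begin{proposition}
The algorithm uses $O(kN)$ words and $O(N^3/L)$ time.
\end{proposition}

\begin{proof}
There are at most $N^{0.1}$ large nodes, and each forecast has $O(N^{0.11})$ entries. Item (d) takes $O(kN)$ words. Everything else takes $O(N)$ words, since only one trial is held in memory at a time.

Item (d) costs $O(N^2)$ in total. Updating (a) and (b) costs $O(N^{1.9})$ per step, as does each initial insertion. Table (c) is updated by \eqref{eq:update}. The arguments are either in the table or in the row of a small node, so this costs $O(N^{1.5})$. The large nodes are disjoint, so all candidates $(A,Y)$ together are evaluated in $O(N\cdot N^{1/2}\cdot N^{0.11})$ time.

Consider a step of a simulation. Dissimilarities are evaluated by the recursion of Lemma \ref{lem:recompute}, which stops when it reaches an entry of the known row of $A$. Every pair which is not ignored has a member which is $A$, lies in $\mathcal K$, or was formed in the simulation. These members are composed of $A$ and $O(L)$ small nodes. The step therefore costs $O(LN^{1.5})$. Apart from line \ref{l:row}, a call to \textsc{Forecast} thus costs $O(N^{1.7})$, and there are $O(N^{0.1})$ calls per step. All costs so far add up to $O(N^{2.9})$, which is $O(N^3/L)$.

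It remains to count the rows in line \ref{l:row}.
\begin{itemize}
\item Line \ref{l:all} makes calls in at most $N/L$ steps. Each time, the nodes are disjoint and their rows cost $O(N^2)$.
\item A call in line \ref{l:own} is caused by at least $j$ steps inside $A$. None of these can cause a later call in this line, since every later node which contains $A$ has a forecast at least as recent as the new one. So there are at most $N/j$ such calls. Each row is either stored or costs $O(N^2/k)$.
\item In line \ref{l:new}, either no child is small or no child is large. The first case occurs at most $N^{1/2}$ times and the second at most $N^{0.1}$ times. These rows cost $O(N^{2.5})$.
\end{itemize}
The sum is $O(N^3/L)$.
\end{proof}

\section{The lower bound}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $N\le S\le N^2$. Consider an algorithm with $S$ words of memory. Suppose that it outputs a valid stepwise dendrogram with probability at least $2/3$ whenever the formula is reducible and order-independent along all merging sequences of the input. Then it makes $\Omega(T(N,S))$ accesses in the worst case.
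\end{theorem}

In the hard instances, $k=\Theta(S/N)$ clusters take turns to absorb single points. The process is divided into rounds. To find out what happens in a round, an algorithm must know a constant fraction of the $k$ rows. These do not fit into memory, and it takes $\Omega(N^2)$ reads to recover them. The algorithm would prefer to follow one cluster through many rounds. We prevent this by letting the clusters compete for numbered tickets, so that the future of each cluster depends on the present of most others.

Let $k$ be the least even integer with $k\ge1024\,C_0S/N$, and put
\[
 c=\left\lceil\frac{36\log N}{\log k}\right\rceil,\qquad
 m=\left\lfloor\frac N2\right\rfloor,\qquad
 a=\left\lfloor\frac N{4k}\right\rfloor,\qquad
 R=\left\lfloor\frac m{16ck}\right\rfloor .
\]
Then $T(N,S)=\Theta(N^3/(ck))$. If $R=0$, this is $O(N^2)$. The theorem then holds because it takes $\Omega(N^2)$ reads to find a single small entry in an otherwise constant array. So assume $R\ge1$, which implies $k\le N/32$.

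\subsection{The update formulas}

We encode several numbers in the digits of one dissimilarity. Put
\[
 B=N^{50},\qquad E=2B^4,\qquad G=EN^7,\qquad M=2N^2G,\qquad Z=N^2M .
\]
The input entries will be integers in $[0,M]$. Let $\varphi(\sigma,n)$ be any function with integer values in $[0,N^2)$. Define $\Phi(\sigma,1)=\sigma$ and
\[
 \Phi(\sigma,n)=\lfloor\sigma/n\rfloor+E\bigl((n-1)N^2+\varphi(\sigma,n)\bigr)+\sigma/Z\qquad(n\ge2).
\]
We use the cluster dissimilarity
\begin{equation}\label{eq:closed}
 d(I,K)=\Phi\bigl(\sigma(I,K),|I||K|\bigr),\qquad \sigma(I,K)=\sum_{x\in I}\sum_{y\in K}d(x,y).
\end{equation}
The first term of $\Phi$ is average linkage, rounded down. On the inputs below, all entries between distinct points are at least $G$, and so \eqref{eq:closed} agrees with average linkage up to a factor $1\pm N^{-3}$.

\begin{lemma}\label{lem:formula}
The dissimilarity \eqref{eq:closed} is generated by an update formula which evaluates $\varphi$ once per call. On all inputs with integer entries in $[0,M]$, this formula is reducible and order-independent, and its values have $O(\log N)$ bits.
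\end{lemma}

\begin{proof}
Since $\sigma<Z$, one recovers $\sigma$ from $\delta=\Phi(\sigma,n)$ without knowing $\varphi$. It is $\lfloor\delta\rfloor$ if $n=1$, and $\lfloor Z(\delta-\lfloor\delta\rfloor)\rfloor$ otherwise. The formula recovers $\sigma(I,K)$ and $\sigma(J,K)$ in this way, adds them and applies $\Phi$. Order-independence is clear from \eqref{eq:closed}. All values are multiples of $1/Z$ below $2M$.

For reducibility, write $(\sigma,n)$ for the arguments of $\Phi$ which belong to $(I\cup J,K)$. One of the pairs $(I,K)$, $(J,K)$ has arguments $(\sigma',n')$ with $\sigma'/n'\le\sigma/n$. Since $n'\le n-1$,
\[
 \Phi(\sigma',n')\le\lfloor\sigma'/n'\rfloor+En'N^2\le\lfloor\sigma/n\rfloor+E(n-1)N^2\le\Phi(\sigma,n).\qedhere
\]
\end{proof}

\subsection{The hard instances}

\textbf{Points.} There are $k$ \emph{seeds}, with indices $i=0,\ldots,k-1$. The node which contains seed $i$ is called \emph{cluster $i$}. The other points are numbered $0,\ldots,N-k-1$, and such a point is \emph{free} as long as it is a singleton. They come in the following order.
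\begin{itemize}
\item There are $ka$ \emph{core points}. Those congruent to $i$ modulo $k$ form \emph{core $i$}.
\item For each $t\in\{1,\ldots,R\}$ and $q\in\{0,\ldots,c-1\}$, there is a \emph{roll} $(t,q)$ of $2k$ consecutive \emph{tickets}. They have serial numbers $z=0,\ldots,2k-1$, and the \emph{value} of ticket $z$ is $z(4k)^q$.
\item There are $m$ \emph{targets}. The remaining points are padding.
\end{itemize}
This is possible since $k+ka+2kcR+m\le N$.

\medskip\noindent\textbf{Dissimilarities.} For $x\ne y$ put
\[
 d(x,y)=g(x,y)\,G+\sum_{r=0}^3f_r(x,y)B^r .
\]
Here $g$ is $N^2$ for two seeds, $1$ for a seed and another point, and $2$ otherwise. The symmetric \emph{fields} $f_r$ are zero, with these exceptions:
\begin{itemize}
\item Between seed $i$ and the non-seed $y$, we have $f_0=iN+y$.
\item Between a core point and a target, $f_1$ is an independent, uniformly random integer in $[0,Q)$, where $Q=N^4$.
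\item Between a ticket of roll $(t,q)$ and a target, $f_{2+(t\bmod2)}$ is the value of the ticket.
\end{itemize}
Since $k\ge1024$, we have $(4k)^c\le k^{1.2c}\le N^{45}$. So no field overflows when at most $N$ entries are added.

A \emph{cell} is a pair $(i,y)$ of a cluster index and a target. Its \emph{password} is the sum modulo $Q$ of the $a$ fields $f_1(x,y)$ with $x$ in core $i$.

\medskip\noindent\textbf{Schedule.} In \emph{pass} $n$, every cluster will grow from $n$ to $n+1$ points. Passes $1,\ldots,a$ are for the cores. They are followed by the \emph{stages} $(t,q)$ in lexicographic order. Each stage consists of a \emph{search pass} and then a \emph{reading pass}. The $c$ stages with the same $t$ form \emph{round} $t$. If pass $n$ belongs to stage $(t,q)$, let $u_n$ be the point number of the first ticket of roll $(t,q)$. For all other $n$, let $u_n=0$.

\medskip\noindent\textbf{The function $\varphi$.} For every stage $(t,q)$, every $i<k$ and every integer $\kappa\in[0,B)$, there is a \emph{lock} $(t,q,i,\kappa)$. It consists of a uniformly random target and a fair random bit. All these choices are independent of each other and of the input.

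To evaluate $\varphi(\sigma,n)$, let $f_0,\ldots,f_3$ be the four lowest digits of $\sigma$ in base $B$, and write $f_0=iN+y$ with $0\le y<N$. If $i\ge k$, the value is $0$. Otherwise it is $i(N+1)+\rho$. The \emph{rank} $\rho$ is $1+((y-u_n)\bmod N)$, except that $\rho=0$ if all of the following hold:
\begin{itemize}
\item $n$ is the search pass of a stage $(t,q)$;
\item $y$ is a target, and $f_1\bmod Q$ is the password of the cell $(i,y)$;
\item the lock $(t,q,i,\kappa)$ with $\kappa=f_{2+((t-1)\bmod2)}$ has target $y$ and bit $1$.
\end{itemize}

The \emph{key} $\kappa_i(t)$ is the total value of the tickets which cluster $i$ absorbs in the rounds $t-1,t-3,\ldots$, where an empty sum is zero. The locks $(t,q,i,\kappa_i(t))$ are called \emph{active}.

\begin{lemma}\label{lem:run}
Every run of the primitive algorithm begins with the scheduled passes. In each pass, the clusters $0,\ldots,k-1$ absorb one free point each, in this order. Cluster $i$ first absorbs core $i$. In a search pass, it absorbs the target of its active lock if the bit is $1$ and this target is free. Otherwise, and in every reading pass, it absorbs the first free ticket of the current roll.
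\end{lemma}

\begin{proof}
Assume inductively that every current node is a free point or contains exactly one seed. Two free points have dissimilarity at least $2G$. Two clusters have dissimilarity at least $4G$, because of the entry between their seeds. A cluster of size $n\ge2$ and a free point have dissimilarity
\[
 (2-1/n)G+E\bigl((n-1)N^2+\varphi\bigr)+\eta,\qquad -1<\eta<B^4+1 .
\]
For $n=1$ it is $G+iN+y$. The numbers $(2-1/n)G$ differ from each other and from $2G$ by at least $G/N^2=EN^5$, which exceeds all the other terms.

So the closest pair consists of a smallest cluster and a free point. For $n=1$, it is the unique such pair with lexicographically least $(i,y)$. For $n\ge2$, since $E>B^4+2$, it is the unique such pair with least $\varphi$, that is, with lexicographically least $(i,\rho)$. This gives the order of the clusters and the passes for the cores.

During round $t$, the sum $\sigma$ between cluster $i$ and a target $y$ contains the correct password and the key $\kappa_i(t)$. The latter holds because the tickets of round $t$ add to the other key field. The claim now follows from the definition of $\rho$. A roll has enough tickets for both passes of its stage.
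\end{proof}

\subsection{Proof of the lower bound}

Fix the random bits of the algorithm so that it succeeds with probability at least $2/3$ on the random instance. We may assume that it makes fewer than $N^3$ accesses. By Lemma \ref{lem:formula}, we may treat a call to \Formula\ as an evaluation of $\varphi$ at arguments which the algorithm chooses. A call \emph{presents the password} of a cell if it decodes to this cell and its digit $f_1$ is correct modulo $Q$.

We use the following standard estimate three times. Suppose that each of at most $p$ successive trials succeeds with conditional probability at most $\pi$, and let $s\ge ep\pi$. A union bound over the sets of $\lceil s\rceil$ trials gives
\begin{equation}\label{eq:tail}
 \Pr[\text{at least $s$ successes}]\le(ep\pi/s)^s .
\end{equation}

The first proposition says that passwords are expensive, no matter what is in memory.

\begin{proposition}\label{prop:passwords}
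Put $\tau=kma/128$. With probability at least $1-1/N$, no interval of at most $\tau$ consecutive accesses presents the passwords of $km/64$ or more distinct cells.
\end{proposition}

The second says that the rounds must be processed in order. A call which decodes to a search pass of round $t$, a cluster $i$ and a number $\kappa$ in the key field is a \emph{guess for round $t$}. The guess is \emph{correct} if $\kappa=\kappa_i(t)$. If it is correct and also presents the password of a cell, it \emph{opens} this cell for round $t$. Let $\theta_t$ be the number of the first access by which at least $km/64$ distinct cells have been opened for round $t$, or $\infty$ if there is none.

A valid output determines $\kappa_0(R+1)$. We regard the value which is implied by the actual output (zero if the output is malformed) as the only guess for round $R+1$. It is made in one additional, final access.

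\begin{proposition}\label{prop:order}
Let $1\le t\le R$. With probability at least $1-2N^{-3}$, no access with number at most $\theta_t$ is a correct guess for round $t+1$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
With positive probability, the output is valid and the conclusions of both propositions hold, the second for all $t$. Fix such an instance. The final guess is correct, so $\theta_R$ is finite. Every access which opens a cell for round $t+1$ is a correct guess, so it comes after $\theta_t$. With $\theta_0=0$, it follows that $\theta_0<\theta_1<\dots<\theta_R$, and that each interval $(\theta_{t-1},\theta_t]$ presents at least $km/64$ distinct passwords. Each interval is therefore longer than $\tau$. The number of accesses exceeds $R\tau=\Omega(N^3/(ck))$.
\end{proof}

It remains to prove the two propositions.

\begin{proof}[Proof of Proposition \ref{prop:passwords}]
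Fix the locks. The result of a call then depends on the input only through whether the call presents a password. Fix also a memory content and an access number. Run the algorithm from this configuration for at most $\tau$ accesses on the random input, whether or not the configuration is really reached. Record the entries which are read and, for each call, whether it presents a password.

Call an access \emph{lucky} if it is the first in this run to present the password of a cell, and some of the $a$ entries of this cell have not been read so far. Different cells have disjoint sets of entries, so they remain independent given the record. If a cell has an unread entry and its password has not been presented, the password is uniform on the residues which have not been tried. Since $\tau\le N^2$, each access is lucky with conditional probability at most $1/(Q-\tau)\le2N^{-4}$.

Put $h=km/128$. At most $\tau/a=h$ cells are read completely. So $2h$ distinct passwords require at least $h$ lucky accesses, and by \eqref{eq:tail} this has probability at most $N^{-h}$. There are at most $N^{C_0S+3}$ configurations, and $h\ge C_0S+4$ by the choice of $k$. A union bound over the configurations finishes the proof.
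\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:order}]
Fix the input and all locks of rounds other than $t$. By Lemma \ref{lem:run}, this fixes the clustering up to the start of round $t$, and with it the keys $\kappa_i(t)$. Fix the inactive locks of round $t$ as well. Only the $ck$ active locks of round $t$ remain random. From now on, ``opened'' refers to round $t$.

\textbf{First step: most locks stay hidden.} We keep a record of the computation. When a cell $(i,y)$ is first opened, we test each hidden active lock of cluster $i$ in this round for the target $y$. If a test succeeds, the lock is \emph{disclosed}, together with its bit. As soon as $m/4$ or more cells of cluster $i$ have been opened, all its $c$ locks are disclosed.

The record determines the computation so far, and hence the next access. Given the record, the hidden locks are independent. Each has a fair bit and an independent target, which is uniform on more than $3m/4$ possibilities. In particular, each test succeeds with conditional probability at most $4/(3m)$.

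Before access $\theta_t$, there are fewer than $ckm/64$ tests. By \eqref{eq:tail}, the probability that $ck/8$ or more of them succeed is at most $(e/6)^{ck/8}\le N^{-3}$. Also, fewer than $k/16$ clusters have $m/4$ or more opened cells. So, except with probability $N^{-3}$, fewer than $ck/4$ locks are disclosed before access $\theta_t$.

Now condition on a record with fewer than $ck/4$ disclosed locks, after which the algorithm guesses that $\kappa_i(t+1)=\kappa$. We show that this guess is correct with probability at most $N^{-6}$. This suffices, since there are at most $N^3$ guesses.

\textbf{Second step: one stage.} Let $z_q$ be the sum of the serial numbers of the tickets which cluster $i$ absorbs in stage $(t,q)$. Let $\varepsilon_l\in\{0,1\}$ indicate whether cluster $l$ takes a ticket in the search pass of this stage. By Lemma \ref{lem:run},
\begin{equation}\label{eq:digit}
 z_q=\varepsilon_i\sum_{l<i}\varepsilon_l+\sum_{l<k}\varepsilon_l+i<4k .
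\end{equation}
Call the stage \emph{obscure} if fewer than $k/2$ of its locks are disclosed. We claim that in an obscure stage, conditionally on the locks of all earlier stages, $z_q$ takes no value with probability greater than $k^{-1/3}$.

Choose $k/2$ hidden locks of this stage which do not belong to cluster $i$, and fix the others. Expose the targets of the chosen locks one by one. An exposure is a \emph{collision} if the target is already known to belong to another active lock of this or any earlier stage, earlier rounds included. There are at most $Rck\le m/16$ such targets, so a collision has conditional probability at most $1/12$. By \eqref{eq:tail}, the probability of $k/8$ or more collisions is at most $(e/3)^{k/8}\le e^{-k/100}$.

Call a chosen lock \emph{isolated} if no other active lock of this or an earlier stage has the same target. Each collision costs at most two isolated locks. With fewer than $k/8$ collisions, there are therefore $v\ge k/4$ isolated locks. Fix the bits of all other locks of the stage.

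The cluster of an isolated lock takes a ticket in the search pass exactly if its bit is $0$. This has no influence on whether any other cluster takes a ticket. So $\varepsilon_i$ is fixed, and \eqref{eq:digit} is an affine function of $v$ independent fair bits, with coefficients $1$ or $2$. Its level sets are antichains in $\{0,1\}^v$. By Sperner's theorem, each of them has probability at most $\binom v{\lfloor v/2\rfloor}2^{-v}\le v^{-1/2}$ (this is the argument of Erdős, 1945). The claim follows, since $2k^{-1/2}+e^{-k/100}\le k^{-1/3}$ for $k\ge1024$.

\textbf{Third step: the whole key.} We have
\[
 \kappa_i(t+1)=\kappa_i(t-1)+\sum_{q=0}^{c-1}z_q(4k)^q ,
\]
and the first term is fixed. Since $0\le z_q<4k$, a correct guess must predict every $z_q$. More than $c/2$ stages are obscure. Exposing the stages in order, we find that the guess is correct with probability at most $k^{-c/6}\le N^{-6}$.
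\end{proof}

\section{The standard schemes with a fixed reading order}\label{sec:fixed}

Sibson's and Defays's algorithms read the input in an order which does not depend on its values. This is useful when dissimilarities come from a disk. For such algorithms there is a lower bound even if the formula is known in advance. We use the usual formulas of the standard schemes (Lance and Williams, 1967; Müllner, 2011, Figure 2), which act on squared dissimilarities in the Ward, centroid and median cases.

\begin{theorem}\label{thm:fixed}
Fix one of the complete, average, weighted, Ward, centroid and median schemes. Suppose that an algorithm with $S\ge N$ words reads a fixed sequence of at most $CN^2$ input entries, where $C\ge1$, and is correct with probability at least $2/3$. Then $S\log N\ge2^{-O(C)}N^2$. In particular, linear memory requires $\Omega(N^2\log N)$ reads.
\end{theorem}

\begin{proof}
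Let $N=4n$; up to three further points can be placed far away. Write the bound on the number of reads as $Dn^2$, so that $D=\Theta(C)$. We may assume $D\le\log n$, since otherwise there is nothing to prove. Split the points into sets $X,X',Y,Y'$ of size $n$. Cut the reading sequence into $O(D^2)$ blocks of length at most $n^2/(16D)$.

Choose random bijections $x\mapsto x'$ from $X$ to $X'$ and $y\mapsto y'$ from $Y$ to $Y'$. Color the blocks red or blue at random. Call $(x,y)\in X\times Y$ \emph{split} if the entry $(x,y)$ is read only in red blocks and the entry $(x',y')$ only in blue blocks.

At most $n^2/4$ entries are read more than $4D$ times. If $(x,y)$ is not one of them, its blocks contain at most $n^2/4$ entries. The entry $(x',y')$ is uniform in $X'\times Y'$. So with probability at least $1/2$, it is read at most $4D$ times and shares no block with $(x,y)$. In this case the coloring splits $(x,y)$ with probability at least $2^{-8D}$. We can therefore fix bijections and a coloring with $p\ge\frac38\,2^{-8D}n^2$ split pairs.

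Let two players each hold a subset of the split pairs. Put $d(x,y)=1$ if $(x,y)$ is in the first subset, and $d(x',y')=1$ if it is in the second. For all $x\in X$ and $y\in Y$, put $d(x,x')=d(y,y')=0$ and $d(x,y')=d(x',y)=1$. All other entries are $2$.

In each of the six schemes, the first $2n$ steps join the pairs at dissimilarity zero. The dissimilarity between two of the resulting nodes is then a function of the four entries between them. It is their maximum, their mean, or a constant multiple of their quadratic mean. Hence the height of the next step reveals whether all four entries are $1$ for some two nodes. This happens exactly if the two subsets intersect.

The first player can simulate the red blocks and the second player the blue ones. At each change of color they pass on the memory content and the number of output rows so far. This decides set disjointness with $O(D^2S\log N)$ bits of communication. Every randomized protocol for disjointness on $p$ elements with error at most $1/3$ needs $\Omega(p)$ bits (Kalyanasundaram and Schnitger, 1992). The claim follows.
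\end{proof}

The proof fails for single linkage, as it must: the minimum of the four entries is always $1$.

\section{Alternative algorithms and related techniques}\label{sec:alt}

Theorem \ref{thm:lower} concerns dissimilarity input. For vector data with the Ward, centroid or median scheme, a dissimilarity can be evaluated directly from two cluster centers and sizes. Eppstein (2000) then needs $O(N^2\log^2N)$ evaluations and linear memory, and Chan's (2020) structure reduces this to $O(N^2)$. These closest-pair structures do not remove the working copy in our setting, where one evaluation may cost $|A||B|$ reads. Loewenstein et al.\ (2008) compute average linkage exactly with limited main memory, but they write intermediate data to disk.

The closest precedent for Theorem \ref{thm:bundle} is due to Gowda et al.\ (2026). They compute the asymmetric variants of Chamfer linkage in $O(N^2b)$ time and $O(N^2/b)$ space by storing data only for clusters of size at least $b$. Lemma \ref{lem:rows} uses the same idea. Their search for the closest pair relies on a monotonicity property of Chamfer linkage. The bundles make such a property unnecessary. The sampling in \textsc{Forecast} is an instance of the random separation method of Cai, Chan and Chan (2006).

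The union bound over memory contents in Proposition \ref{prop:passwords} is the method of Borodin and Cook (1982). They measure progress by the number of outputs. This gives nothing here, since the whole dendrogram fits into $O(N)$ words. We measure progress by calls to the formula instead, and Proposition \ref{prop:order} forces an order on these calls. Forcing an order by means of a random function is familiar from the theory of memory-hard functions (Alwen et al., 2017). The particular difficulty in clustering is that, under a formula like \eqref{eq:closed}, one growing cluster can pass information to another only by taking points away from it. A ticket carries $\Theta(\log k)$ unpredictable bits, and a key needs $\Theta(\log N)$. This is the source of the logarithmic factor in $T(N,S)$, and Theorem \ref{thm:forecast} shows that no better construction exists.

The coloring of blocks in Theorem \ref{thm:fixed} is a standard technique for oblivious computation, which goes back to Alon and Maass (1988).

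\section{Conclusion}\label{sec:concl}

For read-only input and an update formula given as a subroutine, the randomized complexity of hierarchical, agglomerative clustering is $\Theta(T(N,S))$ over the whole range from linear to quadratic memory. For $S\ge N^{1+\epsilon}$ with any fixed $\epsilon>0$, the product of time and memory is $\Theta(N^4)$, and the deterministic bundle algorithm is optimal. It is also the algorithm to recommend for an implementation, since the gain of the forecast algorithm appears only for very large $N$. An algorithm which is faster than $T(N,S)$ for a particular scheme must exploit more of its formula than reducibility and order-independence. If it is to reach quadratic time in linear memory for one of the six schemes in Theorem \ref{thm:fixed}, it must also read the input adaptively.

\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}\small
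\item N. Alon and W. Maass. Meanders and their applications in lower bounds arguments. \emph{Journal of Computer and System Sciences}, 37:118--129, 1988.
\item J. Alwen, B. Chen, K. Pietrzak, L. Reyzin and S. Tessaro. Scrypt is maximally memory-hard. In \emph{EUROCRYPT}, 2017.
\item A. Borodin and S. Cook. A time-space tradeoff for sorting on a general sequential model of computation. \emph{SIAM Journal on Computing}, 11:287--297, 1982.
\item L. Cai, S.\,M. Chan and S.\,O. Chan. Random separation: a new method for solving fixed-cardinality optimization problems. In \emph{IWPEC}, 2006.
\item T.\,M. Chan. Dynamic generalized closest pair: revisiting Eppstein's technique. In \emph{Symposium on Simplicity in Algorithms}, 2020.
\item D. Defays. An efficient algorithm for a complete link method. \emph{The Computer Journal}, 20:364--366, 1977.
\item D. Eppstein. Fast hierarchical clustering and other applications of dynamic closest pairs. \emph{ACM Journal of Experimental Algorithmics}, 5, 2000. arXiv:cs/9912014.
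\item P. Erdős. On a lemma of Littlewood and Offord. \emph{Bulletin of the American Mathematical Society}, 51:898--902, 1945.
\item K.\,N. Gowda, W. Fletcher, M. Bateni, L. Dhulipala, D.\,E. Hershkowitz, R. Jayaram and J. Łącki. Chamfer-linkage for hierarchical agglomerative clustering. arXiv:2602.10444, 2026.
\item B. Kalyanasundaram and G. Schnitger. The probabilistic communication complexity of set intersection. \emph{SIAM Journal on Discrete Mathematics}, 5:545--557, 1992.
\item G.\,N. Lance and W.\,T. Williams. A general theory of classificatory sorting strategies. 1. Hierarchical systems. \emph{The Computer Journal}, 9:373--380, 1967.
\item Y. Loewenstein, E. Portugaly, M. Fromer and M. Linial. Efficient algorithms for accurate hierarchical clustering of huge datasets: tackling the entire protein space. \emph{Bioinformatics}, 24:i41--i49, 2008.
\item D. Müllner. Modern hierarchical, agglomerative clustering algorithms. arXiv:1109.2378, 2011.
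\item F. Murtagh. \emph{Multidimensional Clustering Algorithms}. Physica-Verlag, 1985.
\item F.\,J. Rohlf. Hierarchical clustering using the minimum spanning tree. \emph{The Computer Journal}, 16:93--95, 1973.
\item R. Sibson. SLINK: an optimally efficient algorithm for the single-link cluster method. \emph{The Computer Journal}, 16:30--34, 1973.
\end{list}

\end{document}
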